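\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Pos}{Pos}

\begin{document}
\title{A Spectral Characterization of Learnable Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which one-hidden-layer convolutional networks can be learned efficiently when the inputs are only known to be symmetric and isotropic. For given patches and output weights, the best known algorithms take time polynomial in $1/\lambda$, where $\lambda$ is the least eigenvalue of a Gram matrix attached to the architecture.

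We prove that this dependence is necessary, architecture by architecture. Assuming local pseudorandom generators, a family of single-filter convolutional layers, with any filter shape, stride and pooling weights, is learnable in time polynomial in its size and number of input channels if and only if $1/\lambda$ is polynomially bounded. The sample size that efficient learners need is $1/\lambda$, with the exponent exactly one. The same holds for layers with many filters and general patches, provided each weight is shared by $\omega(\log n)$ disjoint patches of an $n$-pixel input. For these layers, with ReLU activation and a generator of XOR type, the characterization also holds without label noise. For statistical query algorithms and noisy labels it is unconditional.
\end{abstract}

\section{Introduction}

Guarantees for learning neural networks usually involve a condition number. Sometimes it is an artifact of the method. Under Gaussian inputs, for instance, positive combinations of ReLUs are now known to be learnable with no conditioning assumption at all \cite{ddwz,zheng}. Prediction does not require the parameters to be identifiable, so there is no statistical reason for a condition number to appear.

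For convolutional networks beyond Gaussian inputs, the basic guarantee is due to Goel, Klivans and Meka \cite{gkm}. Their Convotron algorithm learns a filter under any symmetric distribution, as long as a Gram matrix built from the patches is well conditioned. They ask which patch structures are easy to learn, and verify their condition for average pooling over regular grids. Du and Goel \cite{dg} verify it for arbitrary output weights when the stride exceeds half the filter size, and name networks with several filters as the next problem.

These results give a sufficient condition. To our knowledge it has remained open whether the condition is also necessary. The algorithms use only the correlation between the label and the input, and the Gram matrix measures how much this correlation says about the filter. When it says little, a better algorithm could still hope to exploit the nonlinear part of the network.

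In this paper we show that no efficient algorithm can do so. The result is not a single hard example. It applies to \emph{every} ill-conditioned family in two broad classes of architectures, and so it determines which families in these classes are learnable.

\begin{center}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Architecture & Inputs & Result\\
\hline\hline
\cite{gkm} & one filter, average pooling & symmetric & easy if $1/\lambda\le\poly$\\
\hline
\cite{dg} & one filter, large stride & symmetric, isotropic & easy\\
\hline
\cite{bg} & one filter, disjoint patches & arbitrary & proper learning is hard\\
\hline
\cite{dv20} & one filter, clipped output & arbitrary & hard\\
\hline
\cite{kiani} & many filters & Gaussian & hard for correlational queries\\
\hline
{\bf here} & any convolutional or widely shared & symmetric, isotropic & easy {\bf iff} $1/\lambda\le\poly$\\
\hline
\end{tabular}
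\end{center}

\subsection{Our Results}

An input is a matrix $X\in\R^{n\times c}$, with $n$ pixels and $c$ channels. The network computes
\begin{equation}\label{eq:net}
f_W(X)=\sum_{j=1}^k a_j\,\sigma(\ip{W}{P_jX}).
\end{equation}
The matrices $P_j$ select patches, the $a_j$ are pooling weights, and $\sigma$ is a ReLU or a leaky ReLU. These are known, and the shared weights $W$ are unknown. The relevant quantity is
\begin{equation}\label{eq:gram}
\lambda=\lambda_{\min}(\G),\qquad \G=\bar P\bar P^\top,\qquad \bar P=\sum_j a_jP_j .
\end{equation}
Up to polynomial factors, $1/\lambda$ examples suffice for an efficient learner. We show that this many are necessary. With unlimited time, minimizing the empirical loss over a net needs only polynomially many examples whatever the value of $\lambda$, so the obstacle is purely computational.

The proof hides a cryptographic key in $W$, along the bottom eigenvector of $\G$. The linear part of the network then barely depends on the key. A few channels with known weights give every neuron an adjustable bias. We use the biases to make some neurons evaluate a pseudorandom function, to silence the others, and to make the input distribution exactly isotropic.

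This requires enough neurons that can be driven independently, and an arbitrary architecture has no obvious reason to contain them. Our main structural lemma says that, for convolutions, poor conditioning itself forces such neurons to exist.

The resulting boundary is not determined by the amount of overlap, as the following cases of Corollary~\ref{cor:examples} show.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Patches & Pooling & $\lambda$ & Learning\\
\hline\hline
$k$ patches of length $k$, stride one & average or geometric & $\ge 1/(4k)$ & easy\\
\hline
the same patches & binomial & $\le k^24^{1-k}$ & hard\\
\hline
length two, on a path & average & $1/k$ & easy\\
\hline
length two, on a cycle & average & $0$ & hard\\
\hline
two filters, disjoint patches & average & $0$ & hard\\
\hline
\end{tabular}
\end{center}

The last row holds with exact labels. It shows that the guarantee of \cite{dg} cannot be extended even to two filters under their assumptions on the inputs.

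\subsection{Related Work}

Brutzkus and Globerson \cite{bg} showed that one filter on disjoint patches is learnable under Gaussian inputs, and NP-hard to learn properly under arbitrary inputs. Daniely and Vardi \cite{dv20} proved hardness of improper learning for such networks with an output nonlinearity, again for unrestricted input distributions. Kiani et al.\ \cite{kiani} proved correlational query lower bounds for convolutional networks with many filters under Gaussian inputs. Gaps between the sample sizes of efficient and inefficient learners are known for other classes, such as halfspaces over sparse vectors \cite{dls}.

The nearest results are the upper bounds of \cite{gkm,dg}, whose analyses rest on the matrix \eqref{eq:gram}. Du and Goel also learn the output weights; our lower bounds hold even when these are revealed. For a regular convolution $\G$ is a Toeplitz matrix. Its least eigenvalue was bounded for constant weights in \cite{gkm}, for large strides in \cite{dg}, and for geometric weights by Agarwal, Hazan and Singh \cite{ahs}, whose bound we use in Corollary~\ref{cor:examples}. We need a bound for sparse weights, which we derive from an elementary form of Tur\'an's lemma (see \cite{nazarov}).

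We follow Daniely and Vardi \cite{dv21} in basing hardness on Goldreich's generator \cite{goldreich}, and in evaluating a local predicate with one neuron per input pattern. The statistical query bound uses the standard orthogonality argument for parities \cite{bfjkmr,fpv}. For exact labels we use two ideas from cryptography: drowning a small term in a much larger random one, and exploiting linearity in the key to simulate encryptions of the key \cite{acps}.

\section{Problem Setting}

An \emph{architecture} consists of a unit vector $a\in\R^k$ and matrices $P_1,\dots,P_k\in\{0,1\}^{r\times n}$, each with at most one nonzero entry in every row and column. The $r$ row indices are called \emph{taps}. Neuron $j$ \emph{reads} tap $l$ if row $l$ of $P_j$ is nonzero, and its \emph{patch} is the set of nonzero columns of $P_j$. Several filters are modeled by giving each its own taps. By adding unused pixels we assume $k,r\le n$.

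In \eqref{eq:net} we take $W\in\R^{r\times c}$ and $\sigma(t)=\max(t,\alpha t)$ for a fixed $\alpha\in[0,1)$. The input dimension is $d=nc$. A $c$-channel convolution is also a single-channel convolution whose filter length and stride are $c$ times larger, which is the form used in \cite{gkm,dg}.

\paragraph{Assumptions.} We combine the input conditions of \cite{dg} with a bounded version of the label model of \cite{gkm}.

\begin{assumption}\label{ass:data}
The examples $(X,y)$ are i.i.d. The inputs $X$ and $-X$ have the same law, and $X$ has identity covariance as a vector in $\R^d$. We have $\|X\|,|y|\le B$, and $\E[y\mid X]=f_W(X)$ for some $W$ with $\|W\|\le1$.
\end{assumption}

The labels are \emph{exact} if $y=f_W(X)$. A \emph{family} is a sequence of architectures with $n\to\infty$. We treat two kinds.

\begin{definition}[Convolutional]
An architecture is convolutional if its neurons and taps are indexed by sets $J,R$ of nonnegative integers with $J+R\subseteq\{0,\dots,n-1\}$, and row $l$ of $P_jX$ is row $j+l$ of $X$.
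\end{definition}

The sets $J,R$ and the weights are arbitrary. Flattening an image preserves translations, so the definition covers every single-filter layer without padding, in any spatial dimension and with any shape, stride or dilation.

An architecture is \emph{anchored} if each $P_j$ has a nonzero entry, its anchor, at which all the other $P_{j'}$ vanish. Convolutional architectures are anchored. So are the usual layers with several filters, zero padding or circular padding.

\begin{definition}[Widely Shared]
A family of anchored architectures is widely shared if, for some integer constant $\kappa_0$, every tap is read by $\omega(\log n)$ neurons that have pairwise disjoint patches and weights $|a_j|\ge n^{-\kappa_0}$.
\end{definition}

This is the typical situation when the filters are much smaller than the image.

\paragraph{Learning Formulation.} A learner is given the architecture, $c$, $B$, $\eps$ and examples. It \emph{succeeds} if, under every distribution satisfying Assumption~\ref{ass:data}, it returns with probability at least $3/4$ a hypothesis $\hat f$ with
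\[
\E\big[(\hat f(X)-f_W(X))^2\big]\le\eps .
\]
The hypothesis may be any function that can be evaluated within the learner's time bound. A family is \emph{efficiently learnable} if some learner succeeds for all $c,B,\eps$ in time $\poly(d,B,1/\eps)$. Learners access real numbers through their binary digits.

\section{Preliminaries}

\paragraph{Notation.} Norms and inner products of matrices are Frobenius. We identify an input with a vector in $\R^d$ when taking second moments. We write $e_i$ for a standard basis vector and $t_+=\max(t,0)$. For an architecture, fix a unit eigenvector $h\in\R^r$ of $\G$ with eigenvalue $\lambda$, and put
\[
h_j=P_j^\top h,\qquad p=\sum_j a_jh_j=\bar P^\top h .
\]
Then $h_j$ is supported on patch $j$, $\|h_j\|\le1$, and $\|p\|=\sqrt\lambda$. We interpret $1/0$ as $\infty$.

\subsection{Local Pseudorandomness}

Let $\Phi:\{\pm1\}^K\to[-1,1]$, and draw a key $g\in\{\pm1\}^N$ uniformly, once. A \emph{planted} example is a pair $(S,\hat y)$, where $S$ is a uniform $K$-tuple of distinct elements of $[N]$ and $\hat y\in\{\pm1\}$ has conditional mean $\Phi(g_S)$. In a \emph{null} example, $\hat y$ is uniform and independent of $S$.

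\begin{assumption}\label{ass:prg}
For every constant $s$ there are $K$ and $\Phi\not\equiv0$ such that no family of circuits of size $\poly(N)$ distinguishes $N^s$ planted examples from $N^s$ null examples with advantage greater than $1/3$ for infinitely many $N$.
\end{assumption}

Either of two common hypotheses implies this. One is the existence of local pseudorandom generators with polynomial stretch, as in \cite{dv21} but against non-uniform adversaries. The other is the hardness of sparse noisy parity, the higher-arity version of the assumption in \cite{alekhnovich}. For exact labels we need a little more.

\begin{assumption}\label{ass:xor}
Assumption~\ref{ass:prg} holds with predicates of the form $\Phi(b_0,b)=b_0\Phi'(b)$, where $\Phi'$ takes values in $\{\pm1\}$.
\end{assumption}

The XOR-MAJ predicates proposed in \cite{al}, and also used in \cite{dv21}, have this form.

\subsection{Statistical Queries}

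A statistical query (SQ) learner \cite{kearns} sees no examples. It adaptively submits functions $q(X,y)\in[-1,1]$ and receives $\E[q]$ up to an adversarial error bounded by the \emph{tolerance}. It is efficient if the number of queries and the inverse tolerance are $\poly(d,B,1/\eps)$.

\section{Algorithm \& Statement of Results}

Algorithm~\ref{alg:main} is a batch form of Convotron. Its guarantee is essentially that of \cite{gkm,dg}, and the short proof is in the Appendix. Our contribution is the converse.

\begin{algorithm}[t]
\caption{Preconditioned Correlation}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an architecture with $\lambda>0$, and examples $(X_i,y_i)_{i\le m}$.
\STATE Compute $C=\frac1m\sum_i y_iX_i$.
\STATE Return $f_{\hat W}$, where $\hat W=\frac{2}{1+\alpha}\G^{-1}\bar PC$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} succeeds whenever $m\ge16kdB^2/(\lambda\eps)$. It can also be run with $d$ statistical queries of tolerance $B^{-2}\sqrt{\lambda\eps/(4kd)}$.
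\end{theorem}

\paragraph{Noisy Labels}

\begin{theorem}\label{thm:noisy}
Fix a convolutional or widely shared family and an integer $s\ge1$. There is an integer $\kappa\ge3$ with the following property. Take any infinite subsequence of the family, with channel counts $c$ satisfying
\[
c\ge n^\kappa\qquad\text{and}\qquad\lambda\le c^{-7},
\]
and set $B=8d$ and $\eps=c^{-7}$. Along this subsequence:
\begin{enumerate}
\item Under Assumption~\ref{ass:prg}, no learner with running time $\poly(c)$ succeeds from at most $\min\{c^s,1/\lambda\}$ examples.
\item Unconditionally, no SQ learner succeeds with $c^s$ queries of tolerance $\max\{c^{-s},2\sqrt\lambda\}$.
\end{enumerate}
\end{theorem}

Besides anchors, the proof uses one property of the architecture. Call it \emph{$(t,\nu)$-rich} if there are $t$ neurons for which the matrix with columns $a_jh_j$ has least singular value at least $\nu$. A convolution need not be rich: most of its weights could be negligible, and the shifts $h_j$ could be nearly dependent. The next lemma, proved in Section~\ref{sec:rich}, shows that a small $\lambda$ is enough to make it rich.

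\begin{lemma}\label{lem:rich}
Let $n\ge2$ and $t\ge1$. A convolutional architecture with $\lambda\le n^{-6t-5}$ is $(t,n^{-6t-3})$-rich. In a widely shared family, there are $\omega(\log n)$ neurons with disjoint patches and $\|a_jh_j\|\ge n^{-\kappa_0-1/2}$. In particular, for fixed $t$ and large $n$, its architectures are $(t,n^{-\kappa_0-1/2})$-rich.
\end{lemma}

\paragraph{Exact Labels}

\begin{theorem}\label{thm:exact}
Let $\alpha=0$. Fix a widely shared family and an integer $s\ge1$, and set $c=n^{\kappa_0+4}$, $B=8d$ and $\eps=c^{-7}$. Under Assumption~\ref{ass:xor}, along any infinite subsequence with $\lambda\le c^{-2s-8}$, no learner with running time $\poly(c)$ succeeds from $c^s$ examples, even if the labels are promised to be exact.
\end{theorem}

Together these theorems give the characterization.

\begin{corollary}\label{cor:main}
Consider a convolutional or widely shared family.
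\begin{enumerate}
\item Under Assumption~\ref{ass:prg}, it is efficiently learnable if and only if $1/\lambda\le n^{O(1)}$ for all large $n$. For SQ learners this holds unconditionally. For a widely shared family with $\alpha=0$, it also holds for exact labels under Assumption~\ref{ass:xor}.
\item Suppose that $\lambda>0$ and that $1/\lambda$ is not polynomially bounded. Under Assumption~\ref{ass:prg}, for no $\eta>0$ does a learner succeed from $\poly(d,B,1/\eps)\cdot\lambda^{-(1-\eta)}$ examples in time $\poly(d,B,1/\eps,1/\lambda)$.
\end{enumerate}
Here and below, finitely many members of a family may be disregarded.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. For the other claims, pass to a subsequence on which $\log(1/\lambda)/\log n\to\infty$. The parameters of Theorems~\ref{thm:noisy} and~\ref{thm:exact} satisfy $dB/\eps=8n^2c^9\le c^{10}$ for large $n$. A learner of complexity $(dB/\eps)^C$, with $C\ge1$ an integer, therefore contradicts these theorems with $s=10C$ and $c$ a fixed power of $n$.

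For the second claim, suppose that $(dB/\eps)^C\lambda^{-(1-\eta)}$ examples suffice. Take $s>\max\{7,10C/\eta\}$ and $c=\lceil\lambda^{-1/s}\rceil$. Eventually $c\ge n^\kappa$, $\lambda\le c^{-7}$, and the sample size is at most $1/\lambda\le c^s$. The running time is $\poly(c)$, which contradicts Theorem~\ref{thm:noisy}.
\end{proof}

\begin{corollary}\label{cor:examples}
The following families are efficiently learnable:
\begin{enumerate}
\item[(a)] the convolution with $J=R=\{0,\dots,k-1\}$ and $a_j\propto\psi^j$, for any $\psi\in[-1,1]$;
\item[(b)] a two-tap filter averaged over the $k$ edges of a path.
\end{enumerate}
Under Assumption~\ref{ass:prg} the following are not:
\begin{enumerate}
\item[(c)] the convolution with $J=R=\{0,\dots,k-1\}$ and $a_j\propto\binom{k-1}{j}$;
\item[(d)] a two-tap filter averaged over the edges of a directed cycle;
\item[(e)] two one-tap filters, both averaged over the same pixels.
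\end{enumerate}
Under Assumption~\ref{ass:xor} and for $\alpha=0$, (d) and (e) remain hard with exact labels.
\end{corollary}

\begin{proof}
For (a), \cite[Lemma 8.3]{ahs} states that the Gram matrix of $k$ consecutive shifts of $(1,\psi,\dots,\psi^{k-1})$ is at least $I/4$. Normalizing $a$ gives $\lambda\ge1/(4k)$. In (b), $\G$ has diagonal entries $1$ and off-diagonal entries $1-1/k$, so $\lambda=1/k$.

For (c), let $v$ be the unit vector with $v_l\propto(-1)^l\binom{k-1}{l}$. Since $\|a\|_1,\|v\|_1\le\sqrt k$, the Fourier transform of $\bar P^\top v=a*v$ is bounded by $k|\cos(\theta/2)\sin(\theta/2)|^{k-1}\le k2^{1-k}$. Hence $\lambda\le k^24^{1-k}$. The families (d) and (e) are widely shared, and in both the two rows of $\bar P$ are equal, so $\lambda=0$.
\end{proof}

\section{Reduction from Local Predicates}\label{sec:reduction}

Throughout this section the architecture is anchored, $n\ge4$ and $c\ge2n$. Let $N=c-r\ge c/2$. Split an input as $X=[X^0\mid X^1]$, with $r$ \emph{control} channels and $N$ \emph{key} channels. To a key $g\in\{\pm1\}^N$ we assign the weights $[\,I_r\mid hg^\top/d\,]$, and we write $F_g$ for the resulting network. It will be normalized in Lemma~\ref{lem:complete}. The preactivation of neuron $j$ is
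\[
\tau_j(X)=\tr(P_jX^0)+\tfrac1d\,h_j^\top X^1g .
\]
We call the first term the \emph{bias}. Every vector of biases is realized by some $X^0$ of the same norm: if $(l,i)$ is the anchor of $P_j$, put the $j$-th bias in entry $(i,l)$ of $X^0$, and set all remaining entries to zero.

Define
\begin{equation}\label{eq:lin}
\Pos_g(X)=\sum_ja_j\,\tau_j(X)_+,\qquad
\Lin_g(X)=\sum_ja_j\,\tau_j(X)=\tr(\bar PX^0)+\tfrac1d\,p^\top X^1g .
\end{equation}
Since $\sigma(t)=(1-\alpha)t_++\alpha t$ and $\sigma(-t)=(1-\alpha)t_+-t$, we have
\begin{equation}\label{eq:split}
F_g(X)=(1-\alpha)\Pos_g(X)+\alpha\Lin_g(X),\qquad
F_g(-X)=(1-\alpha)\Pos_g(X)-\Lin_g(X).
\end{equation}
The key enters $\Lin_g$ only through the short vector $p$. Thus controlling $\Pos_g(X)$ nearly determines the labels of both $X$ and $-X$. The first lemma provides this control.

\begin{lemma}\label{lem:gadget}
Let $m$ range over $L$ indices and $b$ over $\{\pm1\}^K$. Let $j(m,b)$ be distinct neurons whose weights have a common sign $\varsigma$ and magnitude at least $\nu$. Suppose that vectors $x_{m,l}\in\R^n$, for $l\in[K]$, have norm at most $2^{K+1}$ and satisfy
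\begin{equation}\label{eq:dual}
|a_{j(m',b)}|\,\ip{h_{j(m',b)}}{x_{m,l}}=\nu\,b_l\,\mathbf 1_{m=m'} .
\end{equation}
Put $\beta=\nu/(2^{K+2}KLd)$. For any $K$-tuples $S_m$ and functions $\phi_m:\{\pm1\}^K\to[0,2\beta]$, there is an input $X$ with $\|X\|\le1$ such that, for every key $g$,
\[
\Pos_g(X+V)=\varsigma\sum_m\phi_m(g_{S_m}).
\]
Here $V$ is any input, possibly zero, with $V^0=0$, $\|V^1g\|\le2\sqrt N$, and $h_{j(m,b)}^\top V^1=0$ for all $m,b$. The columns of $X^1$ lie in the span of the $x_{m,l}$, and $X^0$ does not depend on the tuples.
\end{lemma}

\begin{proof}
Set
\[
X^1=\frac{\beta d}{\nu}\sum_{m,l}x_{m,l}\,e_{S_m(l)}^\top ,
\]
so that $\|X^1\|\le1/2$. Give neuron $j=j(m,b)$ the bias $(\phi_m(b)-K\beta)/|a_j|$, whose magnitude is at most $K\beta/\nu\le1/n$. Give every other neuron the bias $-1/n$. Then $\|X^0\|\le n^{-1/2}\le1/2$.

For $j=j(m,b)$, equation \eqref{eq:dual} gives
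\[
|a_j|\,\tau_j(X+V)=\phi_m(b)-\beta\big(K-\ip{b}{g_{S_m}}\big).
\]
This equals $\phi_m(b)$ if $b=g_{S_m}$, and is at most $\phi_m(b)-2\beta\le0$ otherwise. For every other neuron, $\tau_j(X+V)\le-1/n+\frac52\sqrt N/d\le0$, because $c\ge8$.
\end{proof}

The second lemma makes a given distribution isotropic by mixing in inputs on which $\Pos_g$ does not depend on the key.

\begin{lemma}\label{lem:complete}
Let $X_*$ be a random input with $\|X_*\|\le2\sqrt d$ and second moment matrix $\Gamma\preceq I$. There are random inputs $Z_1,Z_2$, each taking at most $2d$ values, a linear map $T$, and a number $\zeta\in[1/(2nd),2/d]$, none depending on $g$, such that:
\begin{enumerate}
\item For each $g$ there is $W_g$ with $\|W_g\|=1$ and $f_{W_g}(TX)=\zeta F_g(X)$ for all $X$.
\item If $X$ is drawn from the uniform mixture of $\pm X_*,\pm Z_1,\pm Z_2$, then $TX$ is symmetric, has identity covariance, and satisfies $\|TX\|\le4\sqrt d$ and $|f_{W_g}(TX)|\le4d$.
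\item $\Pos_g(Z_1)$ and $\Pos_g(Z_2)$ do not depend on $g$. The key block of $Z_2$ is zero. The key block of $Z_1$ is that of a vector of norm at most $\sqrt d$ in the range of $I-\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection of $\R^d$ onto the control channels. Let $E$ be the input with ones in the $k$ anchor entries and zeros elsewhere, so all its biases equal $1$. For $i$ uniform in $[d]$ and an independent uniform sign, put
\[
Z=\pm\sqrt d\,(I-\Gamma)^{1/2}e_i,\qquad Z_1=Z-dE,\qquad Z_2=d\sqrt{kd}\,\big(\Pi-EE^\top/k\big)e_i .
\]
The weights of $F_g$ have norm at most $\sqrt{n+1}$, so $|\tau_j(Z)|\le\sqrt{(n+1)d}\le d$. Hence every preactivation at $Z_1$ is nonpositive, and $\Pos_g(Z_1)=0$. The third claim follows.

The matrix $\Pi-EE^\top/k$ is a projection. The second moments of $X_*,Z_1,Z_2$ are therefore
\[
\Gamma,\qquad I-\Gamma+d^2EE^\top,\qquad d^2(k\Pi-EE^\top),
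\]
and they sum to $I+d^2k\Pi$. Put $\rho=\sqrt{1+d^2k}$. Let $T$ divide the control channels by $\rho$ and then multiply the whole input by $\sqrt3$. Then $TX$ has identity covariance. In the three cases its norm is at most $2\sqrt{3d}$, $\sqrt3(\sqrt d+1)$ and $\sqrt{3d}$.

Finally, let $W_g=[\,\rho I_r\mid hg^\top/d\,]/w$, where $w^2=\rho^2r+N/d^2$, and let $\zeta=\sqrt3/w$. We have $d\le w\le2nd$. The first claim follows from the positive homogeneity of $\sigma$, and $|f_{W_g}(TX)|\le\|a\|_1\|TX\|\le4d$.
\end{proof}

In the reductions below, every coordinate of an example comes from a list of $\poly(c)$ real numbers that does not depend on the key. A circuit can store as many digits of these numbers, and of the architecture, as the learner reads. It can also make the required random choices up to exponentially small error. We ignore this error.

\section{Analysis for Noisy Labels}

Fix $K$ and $\Phi$, and let $t=2^{K+1}$. If $\kappa$ is large enough, the hypotheses of Theorem~\ref{thm:noisy} give $\lambda\le n^{-6t-5}$. By Lemma~\ref{lem:rich}, the architecture is then $(t,\nu)$-rich for large $n$, where $\nu=n^{-O(1)}$ and the exponent does not depend on $\kappa$.

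Among these $t$ neurons choose $2^K$ whose weights have the same sign $\varsigma$. The bound on the least singular value shows that \eqref{eq:dual}, with $L=1$, has solutions of norm at most $2^{K/2}$. It also gives $|a_j|\ge\|a_jh_j\|\ge\nu$. Apply Lemma~\ref{lem:gadget} with $\phi=\beta(1+\Phi)$ to obtain an input $X_S$ for each tuple $S$. Then apply Lemma~\ref{lem:complete} to $X_*=X_S$, with $S$ uniform.

Let $X$ be drawn from the resulting mixture, and let $\mathcal S$ be the event that one of the components $\pm X_S$ is chosen. Put $\beta'=(1-\alpha)\zeta\beta$. Since $\beta'\ge n^{-O(1)}c^{-2}$, we may enlarge $\kappa$ so that $c^{-3}\le\beta'\le1$.

\begin{lemma}\label{lem:form}
There is a function $f_0$ of the random choices defining $X$, not depending on $g$, such that
\begin{equation}\label{eq:form}
\big|f_{W_g}(TX)-f_0-\varsigma\beta'\,\Phi(g_S)\mathbf 1_{\mathcal S}\big|\le\sqrt\lambda .
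\end{equation}
Write $f_0(S)$ for its value on the component $+X_S$. Given a hypothesis $\hat f$, let $\psi(S)$ be $\varsigma(\hat f(TX_S)-f_0(S))/\beta'$, clipped to $[-1,1]$. If $\hat f$ has error at most $\eps$ for $f_{W_g}$, then $\E_S(\psi(S)-\Phi(g_S))^2\le14/c$.
\end{lemma}

\begin{proof}
By \eqref{eq:lin}, \eqref{eq:split} and the two lemmas of Section~\ref{sec:reduction}, $f_{W_g}(TX)$ is the sum of $\varsigma\beta'\Phi(g_S)\mathbf 1_{\mathcal S}$, terms that do not involve $g$, and a term of magnitude at most
\[
\frac{\zeta}{d}\,|p^\top X^1g|\le\frac{2}{d^2}\cdot\sqrt\lambda\cdot2\sqrt d\cdot\sqrt N\le\sqrt\lambda .
\]
This proves \eqref{eq:form}. The component $+X_S$ has probability $1/6$, so the error of $\hat f$ on it is at most $6\eps$. Clipping cannot increase the distance to $\Phi(g_S)$. The last expectation is therefore at most $2(6\eps+\lambda)/\beta'^2\le14/c$.
\end{proof}

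The hard distribution $\mathcal D_g$ has input $TX$ and a label $y\in\{\pm B\}$ with conditional mean $f_{W_g}(TX)$. It satisfies Assumption~\ref{ass:data}.

\begin{proof}[Proof of Theorem~\ref{thm:noisy}, part 1]
Take $K$ and $\Phi$ from Assumption~\ref{ass:prg} for $N^{s+1}$ examples, and suppose a learner exists. We turn a challenge example $(S,\hat y)$ into a training example as follows. Draw $X$ from the mixture, using the given $S$. Output $TX$ with a label in $\{\pm B\}$ of mean $f_0+\varsigma\beta'\hat y\mathbf 1_{\mathcal S}$. By \eqref{eq:form} this mean has magnitude at most $4d+3\le6d$, so each label has probability in $[1/8,7/8]$.

Suppose the challenge is planted, with key $g$. Conditionally on the choices defining $X$, the probability of the label $+B$ differs from its probability under $\mathcal D_g$ by at most $\sqrt\lambda/(2B)$. The Kullback--Leibler divergence between Bernoulli laws with parameters $u,u'$ is at most $(u-u')^2/(u'(1-u'))$. So the divergence of $\mathcal D_g$ from the simulated law is at most $\lambda/d^2$ per example. By Pinsker's inequality, a simulated sample of size at most $1/\lambda$ is within total variation distance $1/d$ of a true sample.

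Run the learner on the simulated sample, enforcing its time bound, and form $\psi$ from its output. Let $\gamma=2^{-K}\sum_b\Phi(b)^2$, a positive constant. Accept if the average of $\psi(S)\hat y$ over $N$ fresh challenge examples exceeds $\gamma/2$. For large $n$ this uses at most $c^s+N\le N^{s+1}$ challenge examples.

In the null case the average has mean zero, so we accept with probability $o(1)$. In the planted case, with probability $1-o(1)$ the fraction of positive entries of $g$ is $1/2+o(1)$, and then $\E_S\Phi(g_S)^2=\gamma+o(1)$. If moreover the learner succeeds, Lemma~\ref{lem:form} gives $\E[\psi(S)\hat y]=\gamma+o(1)$. We thus accept with probability at least $3/4-o(1)$, contradicting Assumption~\ref{ass:prg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}, part 2]
Take $K=3s+1$ and $\Phi(b)=\prod_lb_l$, and let $g$ be uniform. Distinct parities are orthogonal, so for any function $\chi$ of $S$ with $|\chi|\le1$,
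\begin{equation}\label{eq:orth}
\E_g\Big(\E_S\,\chi(S)\Phi(g_S)\Big)^2\le\binom NK^{-1}=O(c^{-3s-1}).
\end{equation}
Let $\mathcal D_0$ have input $TX$ and a label in $\{\pm B\}$ of mean $f_0$. Fix the learner's coins and answer each query by its expectation under $\mathcal D_0$. This determines the queries and the hypothesis independently of $g$.

For a query $q$, put $q'(x)=(q(x,B)-q(x,-B))/(2B)$. Then
\[
\E_{\mathcal D_g}q-\E_{\mathcal D_0}q=\E\big[q'(TX)\,(f_{W_g}(TX)-f_0)\big].
\]
By \eqref{eq:form}, this is within $\sqrt\lambda$ of $\E_S\,\chi(S)\Phi(g_S)$ for some $\chi$ that is bounded by $1$ and does not depend on $g$. By \eqref{eq:orth} and Markov's inequality, the latter quantity exceeds $c^{-s}/2$ in magnitude with probability $O(c^{-s-1})$. Hence all $c^s$ answers are valid for $\mathcal D_g$ with probability $1-O(1/c)$.

If the hypothesis has error at most $\eps$, Lemma~\ref{lem:form} gives $\E_S\,\psi(S)\Phi(g_S)\ge1/2$. By \eqref{eq:orth} this has probability $o(1)$. Averaging over the coins shows that the learner fails for some $g$. The theorem follows with the larger of the two values of $\kappa$.
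\end{proof}

\section{Analysis for Exact Labels}

Without noise, the term $p^\top X^1g$ can be read from the low-order digits of the label, and linear algebra then recovers the key. When $p\ne0$, isotropy prevents us from making this term vanish on every input. Instead we confine it to one key bit per example, and let the network cover that bit with a pseudorandom integer. The integer is generated from the same key that it hides, so the simulation needs the XOR structure of the predicate.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $g=1-2z$ with $z\in\{0,1\}^N$. Take a predicate from Assumption~\ref{ass:xor} for $N^{s+3}$ examples, of arity $K+1$. In terms of bits, a planted example is a tuple $(i_0,S)$ with the label $z_{i_0}\oplus Q(z_S)$, for some $Q:\{0,1\}^K\to\{0,1\}$. Put
\[
M=\lceil(s+1)\log_2c\rceil=O(\log n),\qquad\nu=n^{-\kappa_0-1/2}.
\]

\paragraph{The neurons.} By Lemma~\ref{lem:rich}, for large $n$ we can choose two groups, each made of $M+1$ units of $2^K+1$ neurons, such that all patches are disjoint, all weights have the same sign $\varsigma$, and $\|a_jh_j\|\ge\nu$. For these neurons let $\tilde h_j=\nu h_j/(|a_j|\|h_j\|^2)$, so that $\|\tilde h_j\|\le1$.

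In unit $m\in\{0,\dots,M\}$ of either group, set aside a neuron $j_*$ that maximizes $|\ip{p}{\tilde h_j}|$, and name the others $j(m,b)$. Define
\[
x_{m,l}=\sum_bb_l\,\tilde h_{j(m,b)}-\mu_{m,l}\,\tilde h_{j_*},
\]
with $\mu_{m,l}$ chosen so that $\ip{p}{x_{m,l}}=0$. By the choice of $j_*$ we can take $|\mu_{m,l}|\le2^K$. Each group now satisfies the hypotheses of Lemma~\ref{lem:gadget} with $L=M+1$.

Let $\Omega_1$ be the union of the patches of group $1$, and let $\Omega_2$ be its complement. Let $u_i$ be the restriction of $p$ to $\Omega_i$, scaled to unit norm, or zero if that restriction is zero. Each $x_{m,l}$ is supported in one $\Omega_i$ and is orthogonal to $p$, so it is orthogonal to both $u_1$ and $u_2$. Let $\mathcal V$ be the space of inputs $X$ with $u_1^\top X^1=u_2^\top X^1=0$. On $\mathcal V$ we have $p^\top X^1=0$.

\paragraph{The distribution.} Draw $i\in\{1,2\}$, $v\in[N]$ and $\xi\in\{\pm1\}$ uniformly and independently. Draw independent uniform $K$-tuples $S_0,\dots,S_M$ of distinct elements of $[N]\setminus\{v,N\}$. Put
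\[
V=\big[\,0\mid\xi\sqrt{2N}\,u_ie_v^\top\big],\qquad\delta=\sqrt{2N}\,\ip{p}{u_i}/d\in[0,\sqrt\lambda].
\]
For large $n$, and for any $\zeta\ge1/(2nd)$, our parameters satisfy
\begin{equation}\label{eq:scales}
\beta\ge c^{-2},\qquad\zeta\beta\ge c^{-3},\qquad2^M\delta\le2c^{-3}.
\end{equation}
Apply Lemma~\ref{lem:gadget} to group $3-i$, with $\phi_m=2^{m+1}\delta\,Q$ for $m<M$ and $\phi_M=\beta Q$, reading $Q$ as a function of signs. These functions take values in $[0,2\beta]$ by \eqref{eq:scales}. Call the resulting input $X'$, and let $X_*=X'+V$. The patches of group $3-i$ avoid $\Omega_i$, so the lemma applies to this $V$ and gives
\[
\Pos_g(X_*)=\varsigma\big(2\delta U+\beta Q(z_{S_M})\big),\qquad U=\sum_{m<M}2^mQ(z_{S_m}).
\]

We have $X'\in\mathcal V$ and $\|X'\|\le1$. The second moment of $V$ is the projection onto $\mathcal V^\perp$. The cross terms vanish, since $X'$ does not depend on $\xi$. Hence $\Gamma\preceq I$, and the range of $I-\Gamma$ lies in $\mathcal V$. Also $\|X_*\|\le1+\sqrt{2N}\le2\sqrt d$. We use the distribution given by Lemma~\ref{lem:complete}, with exact labels.

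On $\pm Z_1$ and $\pm Z_2$ we have $p^\top X^1=0$, so these labels do not depend on the key. On $X_*$ we have $p^\top X_*^1g/d=\xi\delta(1-2z_v)$. By \eqref{eq:split} with $\alpha=0$, the label of $\pm TX_*$ is
\begin{equation}\label{eq:label}
f_0+\varsigma\zeta\big(2\delta\,(U+ez_v)+\beta Q(z_{S_M})\big).
\end{equation}
Here $f_0$ and $e$ do not depend on the key. For the sign $+$ we have $f_0=0$ and $e=0$. For the sign $-$ we have $e=\varsigma\xi$.

\paragraph{The simulation.} To \emph{request} an index $i_0\in\{v,N\}$, scan unused challenge examples until one has first index $i_0$ and remaining indices $S$ outside $\{v,N\}$. Return $S$ and the label. Whichever index is requested, $S$ has the uniform law required above, independently of the past. Each scanned example qualifies with probability at least $1/(2N)$, so $N^2$ examples suffice except with exponentially small probability.

To simulate an example from the components $\pm X_*$, draw $i,v,\xi$ and the sign, which determine $e$. We build an integer $Y=\sum_{m<M}2^mY_m$, starting from its lowest bit. For $m=0,\dots,M-1$:
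\begin{enumerate}
\item Let $b_m$ be bit $m$ of $\big(\sum_{m'<m}2^{m'}Y_{m'}-e\big)\bmod2^M$.
\item Request $v$ if $b_m=1$, and request $N$ otherwise. Call the result $(S_m,Y_m)$.
\end{enumerate}
Then request $N$ once more to get $(S_M,Y_M)$. Output the input determined by these tuples. Its label is \eqref{eq:label}, with $Y$ in place of $U+ez_v$ and $Y_M$ in place of $Q(z_{S_M})$. Call the example \emph{extreme} if $Y\in\{0,2^M-1\}$.

Suppose the challenge is planted and $z_N=0$. Then $Y_M=Q(z_{S_M})$, and $Y_m=Q(z_{S_m})\oplus b_mz_v$ for $m<M$. If $z_v=0$, then $Y=U$. If $z_v=1$, then bit $m$ of $(Y-e)\bmod2^M$ is $Y_m\oplus b_m=Q(z_{S_m})$. In both cases $Y-ez_v\equiv U\pmod{2^M}$. If the example is not extreme, both sides lie in $[0,2^M)$, so they are equal and the simulated label is exactly right.

In the null case, all the bits $Y_m$ are uniform, and independent of each other and of the inputs.

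\paragraph{The distinguisher.} Simulate $c^s$ training examples from the mixture, and ten test examples from the component $+X_*$. This uses at most $(c^s+10)(M+1)N^2\le N^{s+3}$ challenge examples. If some example is extreme, accept. Otherwise run the learner, and accept if on all ten test examples the integer nearest to $\varsigma\hat f(TX_*)/(\zeta\beta)$ equals $Y_M$.

In the null case we accept with probability at most $2(c^s+10)2^{-M}+2^{-10}+o(1)=2^{-10}+o(1)$.

In the planted case with $z_N=0$, either we accept at once or the learner receives the true labels of an i.i.d.\ sample. So we accept whenever the learner, run on the true labels, would pass the test. By \eqref{eq:scales}, $\varsigma f_{W_g}(TX_*)/(\zeta\beta)$ is within $4/c$ of $Y_M$. If $\hat f$ has error at most $\eps$, Markov's inequality shows that $|\hat f-f_{W_g}|>\zeta\beta/4$ on a given test input with probability at most $96\eps/(\zeta\beta)^2=O(1/c)$. Since $z_N=0$ with probability $1/2$, we accept a planted challenge with probability at least $3/8-o(1)$.

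The advantage is at least $3/8-2^{-10}-o(1)>1/3$, which contradicts Assumption~\ref{ass:xor}.
\end{proof}

\section{Proof of Richness}\label{sec:rich}

Identify a vector with its generating polynomial, and let $\|b\|$ be the Euclidean norm of the coefficients. In a convolutional architecture, $h_j(z)=z^jh(z)$ and $p(z)=a(z)h(z)$. The following lemma says that convolution by a sparse vector is well conditioned. We use it twice: to show that $a$ is far from sparse, and to show that a few shifts of $h$ are independent.

\begin{lemma}\label{lem:sparse}
Let $n\ge2$, and let $b,h$ be polynomials of degree less than $n$. If $b$ has at most $t$ nonzero coefficients, then
\[
\|bh\|\ge n^{-3t}\|b\|\|h\|.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:rich}: widely shared case}

Choose a tap $l$ with $|h_l|\ge n^{-1/2}$, where $h_l$ here denotes the $l$-th coordinate of $h$. Every neuron $j$ that reads this tap has $\|P_j^\top h\|\ge n^{-1/2}$. The definition supplies $\omega(\log n)$ such neurons with disjoint patches and $|a_j|\ge n^{-\kappa_0}$. Their vectors $a_jP_j^\top h$ are orthogonal and have norm at least $n^{-\kappa_0-1/2}$. \qed

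\subsection{Proof of Lemma~\ref{lem:rich}: convolutional case}

Let $J_0=\{j:|a_j|\ge n^{-3t-3}\}$. Write $a=a'+a''$, where $a'$ is the restriction of $a$ to $J_0$. Then $\|a''\|_1\le n^{-3t-2}\le n^{-3t}/4$, and so $\|a'\|\ge1/2$. If $|J_0|<t$, Lemma~\ref{lem:sparse} gives
\[
\sqrt\lambda=\|ah\|\ge\|a'h\|-\|a''\|_1\ge n^{-3t}/4 .
\]
This contradicts $\lambda\le n^{-6t-5}$, so we can choose $t$ elements of $J_0$. For any real vector $\mu$ indexed by them, Lemma~\ref{lem:sparse} applied to $b(z)=\sum_j\mu_ja_jz^j$ gives
\[
\Big\|\sum_j\mu_ja_jh_j\Big\|=\|bh\|\ge n^{-3t}\|b\|\ge n^{-6t-3}\|\mu\| .
\]
Hence the architecture is $(t,n^{-6t-3})$-rich. \qed

\subsubsection{Proof of Lemma~\ref{lem:sparse}}

We may assume that $b$ has exactly $t$ nonzero coefficients, with $1\le t\le n$. Let $b_{j_*}$ be one of largest magnitude. Fix $0<\eta<|b_{j_*}|\,n^{-3(t-1)}$, and let
\[
A=\{\theta\in\R/2\pi\mathbb Z:\ |b(e^{i\theta})|\le\eta\}.
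\]
We claim that $A$ has length less than $\pi/n$. Suppose not. The function $|b(e^{i\theta})|^2-\eta^2$ is a trigonometric polynomial of degree less than $n$, so it vanishes identically or has fewer than $2n$ zeros. Apart from isolated points, $A$ is therefore a union of at most $n$ arcs, and one of them has length at least $\pi/n^2$. This arc contains the points $\theta_0+m\delta$ for $m=0,\dots,t-1$, where $\delta=\pi/(tn^2)$.

Put $\omega_j=e^{ij\delta}$. Let $q(z)=\sum_mq_mz^m$ be the product of $z-\omega_j$ over all $j\ne j_*$ in the support of $b$. Then $\sum_m|q_m|\le2^{t-1}$, and
\[
\sum_{m=0}^{t-1}q_m\,b(e^{i(\theta_0+m\delta)})=\sum_jb_je^{ij\theta_0}q(\omega_j)=b_{j_*}e^{ij_*\theta_0}q(\omega_{j_*}).
\]
Since $\delta\le|j-j_*|\delta\le\pi$, we have $|\omega_j-\omega_{j_*}|\ge2\delta/\pi\ge2/n^3$. Taking absolute values gives $2^{t-1}\eta\ge|b_{j_*}|(2/n^3)^{t-1}$. This contradicts the choice of $\eta$ and proves the claim.

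By Cauchy--Schwarz, $|h(e^{i\theta})|^2\le n\|h\|^2$, so $\frac1{2\pi}\int_A|h(e^{i\theta})|^2d\theta\le\|h\|^2/2$. Parseval's identity now yields
\[
\|bh\|^2\ge\frac{\eta^2}{2\pi}\int_{A^c}|h(e^{i\theta})|^2\,d\theta\ge\frac{\eta^2}{2}\|h\|^2 .
\]
To finish, let $\eta$ increase to $|b_{j_*}|\,n^{-3(t-1)}$, and use $|b_{j_*}|\ge\|b\|/\sqrt n$ and $\sqrt{2n}\le n^3$. \qed

\section{Conclusion}

For convolutional and widely shared layers with known output weights, one eigenvalue decides whether the layer can be learned efficiently from symmetric isotropic inputs, and with noisy labels its inverse is the required sample size up to polynomial factors. The lower bounds use polynomially many channels and a worst-case distribution in this class. We leave open the characterization for a bounded number of channels, and the case of exact labels for convolutions that are not widely shared.

\appendix
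\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We have $\sigma(t)-\sigma(-t)=(1+\alpha)t$. As in \cite{gkm}, symmetry and isotropy give
\[
\E[yX]=\tfrac12\,\E\big[(f_W(X)-f_W(-X))X\big]=\tfrac{1+\alpha}2\,\bar P^\top W .
\]
The operator norm of $\G^{-1}\bar P$ is $\lambda^{-1/2}$, so $\|\hat W-W\|^2\le4\|C-\E[yX]\|^2/\lambda$. Since $\sigma$ is $1$-Lipschitz and $\|a\|=1$,
\[
\E_X\big(f_{\hat W}(X)-f_W(X)\big)^2\le\sum_j\E_X\ip{\hat W-W}{P_jX}^2\le k\|\hat W-W\|^2\le\frac{4k}{\lambda}\|C-\E[yX]\|^2 .
\]
With $m$ examples, $\E\|C-\E[yX]\|^2\le B^2d/m$, and Markov's inequality gives the first claim. Querying each entry of $yX/B^2$ with tolerance $\theta$ gives $\|C-\E[yX]\|^2\le dB^4\theta^2$, and the second claim follows.
\end{proof}

\end{document}
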